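# Matrices coupled in a tree. Uniqueness and coexistence of large $n$ limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider hermitian $n\times n$ matrices coupled along a tree. Fix a branch point, non-zero couplings, and confining polynomial potentials of degree at least four at the other points. We show that the large $n$ variational problem has a unique solution for every confining polynomial at the branch point if and only if the tree is a star with three quartic leaves. In every other case, suitable polynomials at the branch point make arbitrarily many solutions coexist. On every connected graph other than a chain, suitable couplings and even potentials break the symmetry $A\to-A$. The uniqueness comes from a sharp concavity property of the matrix integral in an external field.

## 1. Introduction

Call *potential* a real polynomial of positive even degree with positive leading coefficient. Let the hermitian $n\times n$ matrix $A$ have density proportional to $\exp[-n\,{\rm tr}\,V(A)]$. Its spectral measure, which puts mass $1/n$ at each eigenvalue, converges [2] to the probability measure minimizing

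$$\int V\,d\mu-\Sigma(\mu),\qquad \Sigma(\mu):=\iint\log|x-y|\,d\mu(x)\,d\mu(y).\tag{1.1}$$

The functional $\Sigma$ is strictly concave: $\Sigma(s)<0$ when $s$ is a non-zero difference of probability measures of finite energy. So there is one minimizer, however many wells $V$ has.

Now attach a matrix $A_v$ to each point of a finite connected graph, with joint density

$$F\propto\exp\Big[-n\,{\rm tr}\Big(\sum_vV_v(A_v)-\sum_{\text{edges }uv}c_{uv}A_uA_v\Big)\Big].\tag{1.2}$$

The couplings $c_{uv}$ are real and non-zero. One point is labelled $0$, and the potentials at all other points have degree at least four. For a chain, Eynard and Mehta [1] wrote the eigenvalue correlations as a determinant, with the large $n$ limit in view. They also recalled that the joint eigenvalue density is known for every tree. We ask on which graphs the large $n$ limit singles out one eigenvalue distribution.

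On a tree we rescale the $A_v$, $v\ne0$, so that all $c_{uv}=1$. The angular integrals factorize over the edges. Guionnet and Zeitouni [3] proved that

$$I(\mu,\nu):=\lim n^{-2}\log\int_{U(n)}\exp[n\,{\rm tr}(AUBU^*)]\,dU\tag{1.3}$$

exists when $A$ and $B$ have bounded norms and their spectral measures tend to $\mu$ and $\nu$. By Hölder's inequality, the quantity under the limit is locally Lipschitz, uniformly in $n$, for the Wasserstein distances of order $3/2$ in $\mu$ and $3$ in $\nu$. Hence $I$ extends by continuity, and the convergence is uniform while the second moment of $\mu$ and the fourth moment of $\nu$ stay bounded. As in [4], Laplace's method and the large deviation principle of [2] then show that the spectral measures concentrate near the minimizers of

$$\mathcal E=\sum_v\Big[\int V_v\,d\mu_v-\Sigma(\mu_v)\Big]-\sum_{\text{edges }uv}I(\mu_u,\mu_v).\tag{1.4}$$

This functional has compact sublevel sets. We call its minimizers *phases*. If there is one phase, the spectral measures converge to it in probability. If there are several, the free energy has a corner under some bounded continuous perturbation of the potentials, which is a first order transition.

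Guionnet [4] deduced from Matytsin's formula [5] that $I(\mu,\nu)+\frac12\Sigma(\mu)+\frac12\Sigma(\nu)$ is concave, and thus that a chain has one phase. Each edge uses half of the term $\Sigma(\mu_v)$ at each of its ends, so the argument stops at a point with three neighbours. She left uniqueness open for the star, which is the Potts matrix model.

Uniqueness is also known near the Gaussian point and for uniformly convex actions [6,7]; see [8] for a recent account. The planar solutions of the Potts model [9,10] concern formal series or assume connected supports. To our knowledge the question has remained open for every branching tree with general potentials.

We find that an edge leading to a leaf with a potential of degree $d+1$ uses only the fraction $\frac12(1-1/d)$ of $\Sigma$, and that this is sharp. Section 2 states the resulting classification and section 3 proves it.

## 2. Number of phases

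Normalize $dA$ by $\int\exp[-n\,{\rm tr}A^2/2]\,dA=1$. A ball of radius $r$ in operator norm then has volume $r^{n^2}e^{O(n^2)}$. For a point $u\neq0$ of a tree, let $u'$ be its neighbour in the direction of $0$. Put

$$Z_n(A_0):=\int\exp\Big[-n\,{\rm tr}\sum_{u\ne0}\big(V_u(A_u)-A_uA_{u'}\big)\Big]\prod_{u\ne0}dA_u,\qquad J(\mu):=\lim n^{-2}\log Z_n(A_0),\tag{2.1}$$

where $A_0$ has bounded norm and its spectral measure tends to $\mu$. By the argument giving (1.4), the limit exists and extends continuously for the Wasserstein distance of order $3/2$. Moreover, the components $\mu_0$ of the phases are exactly the maximizers of

$$\mathcal F(\mu):=\Sigma(\mu)+J(\mu)-\int V_0\,d\mu .\tag{2.2}$$

When the tree is a single edge from $0$ to a leaf with potential $V$, we write $J_V$ for $J$. Let $\mathcal M$ be the set of compactly supported probability measures with finite $\Sigma$.

**Theorem 1.** *Let $V$ be a potential of degree $d+1\ge4$. Then*

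$$\Phi_V:=J_V+\frac12\Big(1-\frac1d\Big)\Sigma\tag{2.3}$$

*is strictly concave on $\mathcal M$. With any smaller coefficient of $\Sigma$ it is not concave.*

For a general tree put $d_u:=\deg V_u-1$ and

$$\gamma_0:=1,\qquad \gamma_u:=\gamma_{u'}/d_u,\qquad \kappa:=\sum_{u\ne0}(\gamma_{u'}-\gamma_u).\tag{2.4}$$

**Theorem 2.** *Fix a tree, a point $0$, non-zero couplings, and potentials of degree at least four at the points $u\ne0$.*

*(a) If the tree is a star with centre $0$ and three quartic leaves, there is exactly one phase for every potential $V_0$, quadratic ones included.*

*(b) If $\kappa>2$, then for every $N$ there is a potential $V_0$ with at least $N$ phases.*

*If $0$ has at least three neighbours, exactly one of these two cases occurs.*

The last sentence is immediate. Each neighbour of $0$ contributes $1-1/d_u\ge2/3$ to $\kappa$, and each other point $u\neq 0$ contributes a positive amount.

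Case (a) also covers three quartic matrices coupled in a triangle with $c_{12}c_{13}c_{23}>0$, the three-state Potts model. Indeed $c_{ij}=\lambda_i\lambda_j$ with real $\lambda_i$, so the triangle is obtained by integrating out a Gaussian centre [9].

**Theorem 3.** *On every finite connected graph other than a chain, there are non-zero real couplings and even potentials of degree at least four with the following property. For one of the matrices, say $A$, the number of positive eigenvalues lies in $[n/4,3n/4]$ with probability at most $e^{-n^2}$. Moreover, for some bounded continuous odd function $f$, the variable $n^{-1}{\rm tr}f(A)$ has mean zero and variance bounded away from zero as $n\to\infty$.*

Together with [4], this shows that chains are the only connected graphs on which the spectral measures become deterministic for all couplings and all potentials of degree at least four.

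For a star, $\kappa=\sum_u(1-1/d_u)$. The value $2$ is the boundary between finite and infinite star-shaped root systems, and case (a) corresponds to affine $E_6$. The same number appears in the work of Borot and Eynard [11] on matrix models for Seifert spaces. For one quartic leaf and even potentials, Duits, Kuijlaars and Mo [12] found a convex equilibrium problem with three measures. Their interaction suggests (2.3) for $d=3$, but we do not use their result.

## 3. Proofs

We use four lemmas. Below, $c$ and $C$ denote positive constants independent of $n$, and $\Delta(S)$ is the Vandermonde determinant of a finite set $S$.

Let $n=dk$ and let $u=(u_1,\dots,u_d)$ be any $\mathbb C^d$-valued function. For a set $S$ of $n$ points define

$$D(S):=\det\big[x^au_b(x)\big]_{x\in S;\ 0\le a<k,\ 1\le b\le d}.\tag{3.1}$$

**Lemma 1.** *Let $\Omega$ be a set of $2n$ points and let $z_1,\dots,z_m,w_1,\dots,w_m$ be further points, all $2n+2m$ being at mutual distances at least $\delta$. Put*

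$$r(x):=\prod_{a=1}^m\frac{x-w_a}{x-z_a},\qquad \mathcal C:=\det\Big[\frac1{w_b-z_a}\Big].$$

*Then for every $S\subset\Omega$ with $n$ points,*

$$|D(S)D(\Omega\setminus S)|\;|\mathcal C|^{2d}\,\frac{\prod_{S}|r(x)|}{\prod_{\Omega\setminus S}|r(x)|}\le16^n\Big(\frac{8m}\delta\Big)^{2dm}\max_{T\subset\Omega,\ |T|=n}|D(T)D(\Omega\setminus T)|.\tag{3.2}$$

**Lemma 2.** *For each multiple $n$ of $d$, let $F_n(S)=c_nD(S)/\Delta(S)$, where $u$ may depend on $n$. Suppose that $n^{-2}\log|F_n(S)|\to\mathcal J(\mu)$ whenever the sets $S$ stay in a bounded real interval and their empirical measures tend to $\mu$. Suppose also that $\mathcal J$ is finite and weakly continuous on the probability measures of each compact interval. Then $\mathcal J+\frac12(1-1/d)\Sigma$ is concave on $\mathcal M$.*

**Lemma 3.** *Let $V$ be a potential of degree at least four and $\mu$ a probability measure on $[-M,M]$.*

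*(i) The functional $I(\mu,\nu)+\Sigma(\nu)-\int V d\nu$ has a unique maximizer $\nu_\mu$. Its support is bounded in terms of $M$ and $V$, and it depends continuously on $\mu$.*

*(ii) Let $A$ have bounded norm and spectral measure tending to $\mu$. Give $B$ the weight $\exp[-n\,{\rm tr}(V(B)-AB)]$, and define probability measures $\pi_n$ by*

$$\iint f(a)g(b)\,d\pi_n=\big\langle n^{-1}{\rm tr}f(A)g(B)\big\rangle .$$

*Every limit point $\pi$ of the $\pi_n$ has marginals $\mu$ and $\nu_\mu$. Put*

$$X(y):=V'(y)-\int\frac{d\nu_\mu(b)}{y-b},\qquad P(x,y):=V'(y)-x-\iint\frac{V'(y)-V'(b)}{(x-a)(y-b)}\,d\pi .\tag{3.3}$$

*If $x\notin{\rm supp}\,\mu$, $y\notin\mathbb R$ and $X(y)=x$, then $P(x,y)=0$.*

*(iii) All components of a phase of a star with centre $0$ belong to $\mathcal M$.*

**Lemma 4.** *For a tree as in Theorem 2, let*

$$\varphi(x):=\max_{(y_u)_{u\neq0}}\sum_{u\ne0}\big[y_uy_{u'}-V_u(y_u)\big],\qquad y_0=x.$$

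*There is a constant $C$ such that every probability measure $\mu$ with finite second moment satisfies*

$$J(\mu)\le\int\varphi\,d\mu-\frac\kappa2\iint\log(1+|x|+|y|)\,d\mu(x)\,d\mu(y)+C,\tag{3.4}$$

*and every probability measure $\mu$ on $[Y,2Y]$, $Y\ge1$, satisfies*

$$J(\mu)\ge\int\varphi\,d\mu-\frac\kappa2\log Y-C.\tag{3.5}$$

**Proof of lemma 1.** The construction is modelled on Schlesinger transformations [13]. Take as unknowns two $\mathbb C^d$-valued polynomials $q_1,q_2$ of degree less than $k$, and $2m$ vectors $\xi_a,\eta_a\in\mathbb C^d$. Put

$$p_1(x)=q_1(x)+\sum_a\frac{\xi_a}{x-z_a},\qquad p_2(x)=q_2(x)+\sum_a\frac{\eta_a}{x-w_a}.$$

Consider the linear forms

$$u(x)\cdot p_1(x)\quad(x\in S),\qquad u(x)\cdot p_2(x)\quad(x\in\Omega\setminus S),\tag{3.6}$$

$$\xi_a-t\,p_2(z_a),\qquad \eta_a-t\,p_1(w_a)\qquad(1\le a\le m).\tag{3.7}$$

These are $2n+2dm$ scalar forms in as many unknowns. Their determinant $\Pi(t)$ is a polynomial of degree at most $2dm$. We compute its top coefficient and bound $\Pi$ on a small circle.

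The coefficient of $t^{2dm}$ is, up to sign, a product of two determinants. The first is that of the forms $u(x)\cdot p_1(x)$, $x\in S$, and $p_1(w_a)$, in the unknowns $(q_1,\xi)$. Eliminating $\xi$ by means of $p_1(w_a)=0$ gives the factor $\mathcal C^d$. It leaves $p_1=r\tilde q$, with $\tilde q$ a polynomial of degree less than $k$. The map $q_1\mapsto\tilde q$ is triangular with unit diagonal, because $r(\infty)=1$. So the first determinant is $\pm\mathcal C^dD(S)\prod_Sr(x)$.

Likewise the second is $\pm\mathcal C^dD(\Omega\setminus S)\prod_{\Omega\setminus S}r(x)^{-1}$. The modulus of the top coefficient is therefore the left side of (3.2).

Now let $|t|=\delta/(4m)$. The matrix of the forms (3.7) in the unknowns $(\xi,\eta)$ is $(1-t\Gamma)\otimes1_d$, where the absolute row sums of $t\Gamma$ are at most $1/4$. It is invertible, and its determinant has modulus at most $2^{2dm}$. We eliminate $(\xi,\eta)$ by setting (3.7) to zero.

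First solve these equations with scalar unknowns, for $(q_1,q_2)=(1,0)$ and $(0,1)$. Let the two solutions $(p_1,p_2)$ be the columns of a $2\times2$ matrix $G(x)$. Their residues are at most $4|t|/3$, so $|G_{ij}(x)|\le2$ on $\Omega$.

The equations say that

$${\rm Res}_{z_a}p_1=t\,p_2(z_a),\qquad {\rm Res}_{w_a}p_2=t\,p_1(w_a).$$

They are preserved when $(p_1,p_2)$ is multiplied by a polynomial. Hence the vector solutions are $p_i=G_{i1}\tilde q_1+G_{i2}\tilde q_2$, with $\tilde q_1,\tilde q_2$ of degree less than $k$. The change from $\tilde q$ to $q$ is again triangular with unit diagonal, since $G(\infty)=1$.

By Laplace's expansion, the determinant of (3.6) in the unknowns $\tilde q$ is

$$\sum_{|T|=n}\pm D(T)D(\Omega\setminus T)\prod_{x\in T}G_{i(x)1}(x)\prod_{x\in\Omega\setminus T}G_{i(x)2}(x),$$

where $i(x)=1$ on $S$ and $i(x)=2$ elsewhere. Thus

$$|\Pi(t)|\le2^{2dm}\,16^n\max_T|D(T)D(\Omega\setminus T)|.$$

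Cauchy's estimate for the top coefficient gives (3.2). ∎

**Proof of lemma 2.** Let $\rho\in\mathcal M$ have a bounded density. The signed measures $s$ of total mass zero with $|s|\le\rho$ form a weakly compact set. On it the function

$$\Psi(s):=(\mathcal J+\tfrac12\Sigma)(\rho+s)+(\mathcal J+\tfrac12\Sigma)(\rho-s)$$

is continuous.

Fix such an $s\ne0$ and take $\delta=c/n$ with $c$ small. Choose

$$S\subset\Omega\subset3\delta\mathbb Z,\qquad \{z_a\}\subset\delta+3\delta\mathbb Z,\qquad\{w_a\}\subset2\delta+3\delta\mathbb Z$$

in a fixed interval, with the cardinalities required by lemma 1. We arrange that the counting measures of $S$, $\Omega$, $\{z_a\}$ and $\{w_a\}$, divided by $n$, tend to $\rho+s$, $2\rho$, $s_+/d$ and $s_-/d$. This is possible because all densities are bounded.

The discrete logarithmic energies converge to the continuous ones, since pairs at distance less than $\varepsilon$ contribute $O(n^2\varepsilon\log\frac1\varepsilon)$. Using Cauchy's product formula for $\mathcal C$, we get

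$$n^{-2}\log|\mathcal C|^{2d}\to\frac{\Sigma(s)}d,\qquad n^{-2}\log\frac{\prod_S|r|}{\prod_{\Omega\setminus S}|r|}\to-\frac{2\Sigma(s)}d.$$

The prefactor in (3.2) is $e^{O(n\log n)}$. Every limit of empirical measures of sets $T\subset\Omega$ has the form $\rho+s'$ with $|s'|\le\rho$. Lemma 1 therefore gives

$$\Psi(s)-\Sigma(s)/d\le\max\Psi .\tag{3.8}$$

Since $\Sigma(s)<0$, no $s\ne0$ maximizes $\Psi$. So the right side of (3.8) is $\Psi(0)$.

Now $\Sigma(\rho+s)+\Sigma(\rho-s)=2\Sigma(\rho)+2\Sigma(s)$. Hence (3.8) is midpoint concavity of $\mathcal J+\frac12(1-1/d)\Sigma$, for bounded densities. To pass to $\mathcal M$, convolve with the uniform measure on $[0,\varepsilon]$; both $\mathcal J$ and $\Sigma$ converge as $\varepsilon\to0$. Continuity on segments then gives concavity. ∎

**Proof of lemma 3.** (i) Maximizers exist by compactness of level sets, and their fourth moments are bounded in terms of $M$ and $V$.

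Remove from a maximizer $\nu$ its part $\nu^*$ outside $[-R,R]$, and spread that mass uniformly on $[0,1]$. For large $R$ this lowers $\int Vd\nu$ by at least $c\int y^4d\nu^*$. It changes $I$ by at most $2M\int|y|d\nu^*$. It lowers $\Sigma$ by at most $C\int|y|d\nu^*$, because $\log|x-y|\le|x|+|y|$ and $\int_0^1\log|x-y|dy$ is bounded below. So $\nu^*=0$ once $R$ is large in terms of $M$ and $V$.

Suppose first that $\mu$ has $l$ atoms $x_1,\dots,x_l$ of equal mass. The confluent Itzykson–Zuber formula [14] writes the integral in (1.3) as a constant times $\det[y_i^ae^{nx_by_i}]/\Delta(y)$. Lemma 2 with $d=l$ shows that $I(\mu,\cdot)+\frac12\Sigma$ is concave on $\mathcal M$. By continuity this holds for every $\mu$ on $[-M,M]$.

Thus $I(\mu,\cdot)+\Sigma$ is strictly concave, and the maximizer is unique. Its continuity in $\mu$ follows from uniqueness and compactness.

(ii) By (i) and Laplace's method, the spectral measure of $B$ tends to $\nu_\mu$ in probability. Integration by parts gives $\langle n^{-1}{\rm tr}\,B(V'(B)-A)\rangle=1$, so the moments $\iint |b|^{\deg V}d\pi_n$ are bounded.

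Now integrate by parts in the direction $(x-A)^{-1}(y-B)^{-1}$ and let $n\to\infty$. With $H=\iint(x-a)^{-1}(y-b)^{-1}d\pi$, we get

$$H\int\frac{d\nu_\mu(b)}{y-b}=\iint\frac{V'(b)-a}{(x-a)(y-b)}\,d\pi .$$

This standard loop equation rearranges to $P(x,y)=(X(y)-x)(1-H)$.

(iii) Cut off the tails of all components at once as in (i), at $R^2$ for the centre and at $R$ for the leaves. On an edge, write the central matrix as $A+A^*$ and the leaf as $B+B^*$, where $A$ and $B$ are the modified matrices and the star marks the remainder. By Young's inequality, the interaction changes by at most

$$R\,{\rm tr}|A^*|+R^2\,{\rm tr}|B^*|+{\rm tr}|A^*|^{3/2}+{\rm tr}|B^*|^3 .$$

So $I$ changes by at most $C\int|x|^{3/2}d\mu^*+C\int|y|^3d\nu^*$. The potentials gain at least $c\int x^2d\mu^*$ at the centre and $c\int y^4d\nu^*$ at each leaf. For large $R$, minimality forces all tails to vanish. ∎

**Proof of lemma 4.** Choose for each $x$ a maximizing family $y_u(x)$. It satisfies

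$$V_u'(y_u)=y_{u'}+\sum_{w:\,w'=u}y_w .$$

Induction from the leaves shows that $1+|y_{u'}|$ is comparable to $(1+|y_u|)^{d_u}$. Hence $(1+|y_u(x)|)^{d_u-1}$ is comparable to $(1+|x|)^{\kappa_u}$, where $\kappa_u:=\gamma_{u'}-\gamma_u$. The function $\varphi$ is continuous and is $O(1+|x|^{4/3})$.

Let $A_0={\rm diag}(x_i)$, $Y_u={\rm diag}(y_u(x_i))$ and $A_u=Y_u+\Xi_u$, with $\Xi_0=0$. The linear terms cancel, and the trace in (2.1) becomes

$$-\sum_i\varphi(x_i)+\sum_{u\ne0}\big(\mathcal R_u-{\rm tr}\,\Xi_u\Xi_{u'}\big),\qquad \mathcal R_u:={\rm tr}\big[V_u(A_u)-V_u(Y_u)-V_u'(Y_u)\Xi_u\big].\tag{3.9}$$

Drop the index $u$ for a moment. Let $b_\alpha$ and $f_\alpha$ be the eigenvalues and orthonormal eigenvectors of $Y+\Xi$. Then

$$\mathcal R=\sum_{i,\alpha}|f_\alpha(i)|^2\big[V(b_\alpha)-V(y_i)-V'(y_i)(b_\alpha-y_i)\big],\qquad\sum_\alpha|f_\alpha(i)|^2(b_\alpha-y_i)^2=\sum_j|\Xi_{ij}|^2.\tag{3.10}$$

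We have $V''(b)\ge cb^{d-1}-C$, with $d-1\ge2$ even. Taylor's formula therefore gives, for any $M$,

$$V(y+z)-V(y)-V'(y)z\ge c(y^{d-1}+z^{d-1})z^2-Cz^2\ge(cy^{d-1}+M)z^2-C_M .$$

Take $M$ large enough to absorb the terms ${\rm tr}\,\Xi_u\Xi_{u'}$, and symmetrize in $i,j$. The sum over $u$ in (3.9) is then at least

$$c\sum_{u\ne0}\sum_{i,j}(1+|x_i|+|x_j|)^{\kappa_u}|(\Xi_u)_{ij}|^2-Cn .$$

Gaussian integration gives (3.4) for compactly supported $\mu$, with a constant independent of $\mu$. Continuity gives the general case.

For (3.5), let all $x_i\in[Y,2Y]$ and restrict the integral to $\|\Xi_u\|\le Y^{-\kappa_u/2}$. By (3.10), $\mathcal R_u\le CY^{\kappa_u}{\rm tr}\,\Xi_u^2\le Cn$ there. This region has volume at least $e^{-Cn^2}Y^{-\kappa n^2/2}$. ∎

**Proof of theorem 1.** *Concavity.* Let $\phi_j(x)=\int y^je^{n(xy-V(y))}dy$. The Itzykson–Zuber formula gives

$$Z_n({\rm diag}(x_i))={\rm const}\cdot\det[\phi_j(x_i)]_{0\le j<n}\big/\Delta(x).$$

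Let $v$ be the leading coefficient of $V'$. Integration by parts shows that $x\phi_j$ equals $v\phi_{j+d}$ plus a constant linear combination of the $\phi_i$ with $i<j+d$. For $n=dk$, the determinant is therefore a non-zero multiple of (3.1) with $u=(\phi_0,\dots,\phi_{d-1})$. Lemma 2 shows that $\Phi_V$ is concave.

*Sharpness.* Here $\kappa=1-1/d$. Let $\omega_Y$ be the uniform probability measure on $[Y,2Y]$, and let $\Phi=J_V+\theta\Sigma$. Lemma 4 gives

$$\Phi\Big(\frac{\omega_1+\omega_Y}2\Big)-\frac{\Phi(\omega_1)+\Phi(\omega_Y)}2\le\Big(\theta-\frac\kappa2\Big)\Big(\frac34-\frac12\Big)\log Y+O(1).$$

If $\theta<\kappa/2$, this is negative for large $Y$.

*Strictness, first step: the roots of $P$.* A translation of $B$ changes $J_V$ by a linear functional. So we may assume $V'(y)=v(y^d+v_2y^{d-2}+\cdots)$. With the notation of lemma 3, put

$$W(x)=\int\frac{d\mu(a)}{x-a},\qquad h(x)=\iint\frac{b\,d\pi}{x-a}.$$

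Since $d\ge3$, we have $P=v\,[y^d-Wy^{d-1}+(v_2-h)y^{d-2}+\cdots]$. The $d$ roots of $P(x,\cdot)$ thus satisfy

$$\sum y_j=W,\qquad\sum y_j^2=W^2+2h-2v_2.\tag{3.11}$$

As $d$ is odd, the points $(x/v)^{1/d}e^{2\pi ij/d}$, $1\le j\le d-1$, are far from the real axis when $x$ is large and positive. By Rouché's theorem, $X(y)=x$ has exactly one solution $y_j(x)$ within distance $1$ of each of them. This holds in a complex neighbourhood of a half-line $[x_0,\infty)$ depending only on $V$. The $y_j$ are holomorphic there and depend continuously on $\nu_\mu$. Put

$$g_\mu:=-\sum_{j=1}^{d-1}y_j .$$

Off the support of $\mu$, these $y_j$ are roots of $P$ by lemma 3. By (3.11), the remaining root is $g_\mu+W$, and

$$h-g_\mu W=v_2+\frac12\Big(g_\mu^2+\sum_{j=1}^{d-1}y_j^2\Big).$$

The right side is holomorphic near $[x_0,\infty)$. Let $E\subset(x_0,\infty)$ be a compact interval separated from the rest of ${\rm supp}\,\mu$. Integration around $E$ gives

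$$\iint_{a\in E}b\,d\pi=\int_Eg_\mu\,d\mu.\tag{3.12}$$

*Second step: a small mass far away.* Let $\mu\in\mathcal M$. Let $\lambda_\xi$ be uniform on $[\xi,\xi+\eta]$, with $\xi$ to the right of $x_0$ and of ${\rm supp}\,\mu$. Define

$$\psi(\mu,\xi):=\frac{d}{d\varepsilon}\,\Phi_V\big((1-\varepsilon)\mu+\varepsilon\lambda_\xi\big)\Big|_{\varepsilon=0+}.$$

The derivative exists by concavity. It is finite because, by the support bound in lemma 3(i), $J_V$ is Lipschitz in $\varepsilon$.

At finite $n$, translate the eigenvalues of $A$ that represent $\varepsilon\lambda_\xi$. The derivative of $n^{-2}\log Z_n$ is $\iint_{a\ge\xi}b\,d\pi_n$. It is bounded, and its limit is given by (3.12). Integrate in $\xi$, divide by $\varepsilon$ and let $\varepsilon\to0$, using the continuity of $\nu_\mu$. After adding the contribution of $\Sigma$, we obtain

$$\partial_\xi\psi(\mu,\xi)=\int\Big[g_\mu+\Big(1-\frac1d\Big)W\Big]d\lambda_\xi .\tag{3.13}$$

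Suppose now that $\Phi_V$ is affine on a segment $\mu_t=(1-t)\mu_0+t\mu_1$ of $\mathcal M$. Take $\xi$ to the right of both supports, and put

$$f(t,\varepsilon):=\Phi_V\big((1-\varepsilon)\mu_t+\varepsilon\lambda_\xi\big)-(1-\varepsilon)\Phi_V(\mu_t).$$

This is a concave function on the triangle with vertices $\mu_0,\mu_1,\lambda_\xi$, and it vanishes on the base.

Fix $t,t'\in(0,1)$ and $\varepsilon'\in(0,1)$. For small $\varepsilon$, the point $(t,\varepsilon)$ is a convex combination of $(t',\varepsilon')$, with weight $\varepsilon/\varepsilon'$, and a point of the base. Hence $f(t,\varepsilon)/\varepsilon\ge f(t',\varepsilon')/\varepsilon'$. Let $\varepsilon\to0$, then $\varepsilon'\to0$, and exchange $t$ and $t'$. It follows that $\psi(\mu_t,\xi)+\Phi_V(\mu_t)$ does not depend on $t\in(0,1)$.

By (3.13) with $\eta\to0$, the function $g_{\mu_t}+W_t-W_t/d$ does not depend on $t$ for large real $x$. It is a root of

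$$\tilde P_t(x,y):=P_t\big(x,\,y+W_t(x)/d\big).$$

For large $|x|$, the roots of $\tilde P_t$ are asymptotic to the $d$ values of $(x/v)^{1/d}$. A turn around infinity permutes them cyclically. So all the roots are independent of $t$. By analytic continuation, $\tilde P_t=\tilde P$ is independent of $t\in(0,1)$ for all non-real $x$.

*Third step: $\tilde P$ determines the density.* If ${\rm Im}\,x>0$, the equation $X_t(y)=x$ has a solution with ${\rm Im}\,y<0$. To see this, apply the argument principle to a large half-disc whose flat side lies just below the real axis. On that side ${\rm Im}(X_t-x)<0$, so the argument changes by less than $\pi$. On the arc it increases by nearly $d\pi$.

For almost every real $a$, the coefficients of $P_t(x,\cdot)$ have finite limits as $x\to a+i0$, for all rational $t\in(0,1)$. Along a subsequence, the solutions just found tend to a root $y^*$ of $P_t(a+i0,\cdot)$.

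The conjugate $\overline{y^*}$ is also a root. This is clear if $y^*$ is real. Otherwise $X_t(\overline{y^*})=a$, and the open mapping theorem gives solutions of $X_t(y)=x$ tending to $\overline{y^*}$. Lemma 3(ii) applies to them.

Thus $-\frac2d\,{\rm Im}\,W_t(a+i0)$ is the imaginary part of a sum of two roots of $\tilde P(a+i0,\cdot)$, possibly equal. It takes finitely many values as $t$ runs over the rationals in $(0,1)$. It is also affine in $t$, so it is constant. Hence $\mu_0$ and $\mu_1$ have the same absolutely continuous part.

Finally, by (3.11), the sum of the squared roots of $\tilde P$ is $(1-1/d)W_t^2+2h_t-2v_2$. A second difference in $t$ shows that $(W_1-W_0)^2$ is the Stieltjes transform of a finite signed measure. By Kolmogorov's weak type inequality, such a transform is bounded in $L^{3/4}_{\rm loc}$, uniformly on horizontal lines. So $W_1-W_0$ is bounded in $L^{3/2}_{\rm loc}$, and $\mu_1-\mu_0$ has a density. Therefore $\mu_0=\mu_1$. ∎

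**Proof of theorem 2(a).** With $d=3$, the coefficient of $\Sigma$ in (2.3) is $1/3$. Hence

$$\mathcal F(\mu)=\Phi_{V_1}(\mu)+\Phi_{V_2}(\mu)+\Phi_{V_3}(\mu)-\int V_0\,d\mu .$$

By lemma 3(iii), the maximizers lie in $\mathcal M$, where $\mathcal F$ is strictly concave by theorem 1. So the central measure is unique. It determines the measures of the leaves by lemma 3(i). ∎

The remaining proofs use the following approximation. Let $f$ be continuous with at most polynomial growth, and let $R,\eta>0$. Then there is a potential $Q$ with

$$Q\ge f\ \text{ on }\mathbb R,\qquad Q\le f+\eta\ \text{ on }[-R,R].\tag{3.14}$$

Indeed, approximate $f+\eta/3$ within $\eta/3$ on $[-3R,3R]$ by a polynomial, and add $(x/2R)^{2M}$ with any sufficiently large $M$. If $f$ is even, $Q$ can be taken even.

**Proof of theorem 2(b).** Let $N\ge2$, $\beta:=\kappa/2-1>0$ and $\ell(x):=\log(1+|x|)$. We have $|x-y|\le1+|x|+|y|$, and

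$$\log(1+|x|+|y|)\ge\max(\ell(x),\ell(y))=\tfrac12\big(\ell(x)+\ell(y)+|\ell(x)-\ell(y)|\big).$$

So lemma 4 provides a constant $C_0$ such that, for all $\mu$ with finite second moment and all $Y\ge1$,

$$(\Sigma+J)(\mu)\le\int(\varphi-\beta\ell)\,d\mu-\frac\beta2\iint|\ell(x)-\ell(y)|\,d\mu\,d\mu+C_0,\tag{3.15}$$

$$(\Sigma+J)(\omega_Y)\ge\int(\varphi-\beta\ell)\,d\omega_Y-C_0.\tag{3.16}$$

In the variable $\ell$, distant eigenvalues attract each other. We now build $N$ distant wells.

Put $\Lambda=2N(2C_0+3)$ and let $L$ be large. For $1\le k\le N$ define

$$Y_k=e^{kL},\qquad E_k=\{x:|\ell(x)-kL|\le L/4\},\qquad w(x)=\min_k|\ell(x)-kL|.$$

Choose continuous functions $0\le b_k\le1$, equal to $1$ on $[Y_k,2Y_k]$ and to $0$ outside $E_k$. Apply (3.14) to

$$f_k=\varphi-\beta\ell+w-\Lambda b_k,$$

with $R=2Y_N$ and $\eta=1$. This gives potentials $Q_k$, which we take with a common leading term. For $a$ in the simplex $\{a_k\ge0,\ \sum a_k=1\}$, set $V_0=\sum a_kQ_k$.

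Let $\mu$ maximize $\mathcal F$ for this $V_0$, and pick $j$ with $a_j\ge1/N$. Since $w\le2$ on $[Y_j,2Y_j]$, (3.16) gives

$$\mathcal F(\mu)\ge\mathcal F(\omega_{Y_j})\ge\Lambda/N-C_0-3 .$$

Comparison with (3.15) yields

$$\frac\beta2\iint|\ell(x)-\ell(y)|\,d\mu\,d\mu+\int w\,d\mu+\frac\Lambda{2N}\le\Lambda\sum_ka_k\,\mu(E_k).\tag{3.17}$$

The right side is at most $\Lambda$. So the mass outside $\bigcup E_k$ is at most $4\Lambda/L$, and

$$\sum_{j\ne k}\mu(E_j)\mu(E_k)\le\frac{4\Lambda}{\beta L}.$$

Choose $L$ so large that these bounds force $\mu(E_k)>1-1/(2N)$ for some $k$. This choice does not depend on $a$. For that $k$ we have $a_k>0$, since (3.17) also gives $\sum_ja_j\mu(E_j)\ge1/(2N)$.

Let $\mathcal A_k$ be the set of $a$ for which some maximizer has $\mu(E_k)\ge3/4$. It is closed. Indeed, the potentials have a common leading term, so the maximizers for a convergent sequence of $a$ have a subsequence converging to a maximizer, and $E_k$ is closed.

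We have shown that every $a$ lies in some $\mathcal A_k$ with $a_k>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [15] states that closed subsets of the simplex with this property have a common point. At that point there are $N$ maximizers, and they are distinct because the $E_k$ are disjoint. ∎

**Proof of theorem 3.** Let $K\ge2$ be a parameter. The constants $C$ in (3.18)–(3.20) do not depend on $K$.

Let $\sigma$ be hermitian with eigenvalues $1$ and $-1$, of multiplicities $k$ and $n-k$. Split a hermitian matrix as $B=B^{\rm d}+B^{\rm o}$, where $B^{\rm d}$ commutes and $B^{\rm o}$ anticommutes with $\sigma$.

The matrix $\sigma\cos\theta+{\rm sign}(B^{\rm o})\sin\theta$ has norm at most $1$, because its two terms anticommute. Pairing it with $B$ and optimizing in $\theta$ gives

$$({\rm tr}|B^{\rm o}|)^2\le({\rm tr}|B|)^2-({\rm tr}\,\sigma B)^2\le2\,{\rm tr}|B|\;{\rm tr}(|B|-\sigma B).$$

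Consequently

$$K\,{\rm tr}(|B|-\sigma B)+\tfrac14{\rm tr}B^2\ge\sqrt K\,{\rm tr}|B^{\rm o}|-n/4.\tag{3.18}$$

The block $B^{\rm o}$ has $2k(n-k)$ real coordinates. Scale out $\sqrt K$ and pass to the singular values $s_i$, whose Jacobian is at most $\prod(1+s_i)^{Cn}$. With the Gaussian normalization of $dB^{\rm o}$, this gives

$$\int\exp\big[-n\sqrt K\,{\rm tr}|B^{\rm o}|\big]\,dB^{\rm o}\le e^{Cn^2}K^{-k(n-k)}.\tag{3.19}$$

We apply this to two weights $e^{-n\mathcal S}$ with continuous even potentials. In both, $\sigma={\rm sign}\,A$ and $k$ is the number of positive eigenvalues of $A$.

*The star.* Take

$$\mathcal S={\rm tr}\Big[2K^2(|A|-1)^2+\sum_{j=1}^3\big(K|B_j|-KAB_j+B_j^2\big)\Big].$$

Since $(|A|-1)^2=(A-\sigma)^2$, the Cauchy–Schwarz inequality gives

$$\mathcal S\ge{\rm tr}\Big[\tfrac12K^2(A-\sigma)^2+\sum_j\big(K(|B_j|-\sigma B_j)+\tfrac12B_j^2\big)\Big].$$

For given $k$, each $B_j$ contributes at most $e^{Cn^2}K^{-k(n-k)}$, by (3.18) and (3.19). Writing the eigenvalues of $A$ as $\pm1+\theta_i/K$ shows that $A$ contributes at most $e^{Cn^2}K^{-k^2-(n-k)^2}$. The product is $e^{Cn^2}K^{-n^2-k(n-k)}$.

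On the other hand, the region $\|A-1\|\le1/K$, $1\le B_j\le2$ contributes at least $e^{-Cn^2}K^{-n^2}$.

*The triangle.* Take

$$\mathcal S={\rm tr}\Big[\tfrac K2(A-B_1-B_2)^2+K\big(|B_1|+|B_2|-|A|+\tfrac12\big)+A^2+B_1^2+B_2^2\Big].$$

Expanding the square shows that

$$\mathcal S={\rm tr}\Big[\tfrac K2(A-B_1-B_2-\sigma)^2+K\sum_{j=1}^2(|B_j|-\sigma B_j)+A^2+B_1^2+B_2^2\Big].$$

Fix $A$ and use (3.18). Integration over $B_2^{\rm d}$ gives $K^{-(k^2+(n-k)^2)/2}$. Integration over $B_1^{\rm o}$ and $B_2^{\rm o}$ gives at most $e^{Cn^2}K^{-2k(n-k)}$. The remaining integrals are Gaussian. For given $k$, the total is at most $e^{Cn^2}K^{-n^2/2-k(n-k)}$.

The region $1\le B_j\le2$, $\|A-B_1-B_2-1\|\le K^{-1/2}$ contributes at least $e^{-Cn^2}K^{-n^2/2}$.

In both models we thus have, for some $R$,

$$\int_{n/4\le k\le3n/4}e^{-n\mathcal S}\le e^{Cn^2}K^{-3n^2/16}\int_{\text{all norms}\,\le R}e^{-n\mathcal S}.\tag{3.20}$$

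*General graphs.* A connected graph other than a chain either contains a star with three leaves or is a cycle. A longer cycle is obtained from the triangle by writing

$$-K\,{\rm tr}AB_1=\tfrac K2{\rm tr}(A-B_1)^2-\tfrac K2{\rm tr}(A^2+B_1^2).$$

The Gaussian kernel coming from the first term is a convolution of Gaussian kernels along a path of any chosen length. When $A$ and $B_1$ are bounded, the intermediate matrices are bounded with conditional probability at least $1/2$. So (3.20) persists, with larger $C$ and $R$. It also persists when each unused point of the graph receives an independent Gaussian matrix.

Fix $K$ so that the factor in (3.20) is at most $e^{-2n^2}$. For each unused edge $uv$, add $\eta\,{\rm tr}(A_u-A_v)^2$ to $\mathcal S$. Then replace each potential by an even polynomial of degree at least four, using (3.14). These changes can only increase $\mathcal S$. For small $\eta$, they increase it by at most $n$ where all norms are at most $R$. The resulting model has the form (1.2), and in it $k\in[n/4,3n/4]$ has probability at most $e^{-n^2}$.

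For the last assertion, note that this law is bounded by $e^{C'n^2}$ times a product of Gaussian laws. For a Gaussian matrix, the large deviation cost [2] of placing $n/4$ eigenvalues in $[-\varepsilon,\varepsilon]$ tends to infinity as $\varepsilon\to0$. So for small $\varepsilon$, this event has probability tending to zero in our model.

Let $f$ be odd, continuous and non-decreasing, equal to ${\rm sign}\,x$ outside $[-\varepsilon,\varepsilon]$. Then $|n^{-1}{\rm tr}f(A)|\ge1/4$ with probability tending to one. Its mean is zero, because the law is invariant when all matrices change sign. ∎

## 4. Conclusion

With potentials of degree at least four away from a branch point, one number decides whether the large $n$ limit is unique for every potential at that point. It is unique when $\kappa=2$, the star with three quartic leaves. When $\kappa>2$, eigenvalues at distant scales attract, and arbitrarily many phases can coexist.

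We have not estimated the degree of the potential $V_0$ in theorem 2(b). Also, the cycles built for theorem 3 have a negative product of couplings. For cycles with a positive product we have settled only the quartic triangle.
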